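\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Optimally Sparse Frames with Small Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least number of non-zero entries of a unit norm frame of $N$ vectors in $\RR^n$ with a prescribed diagonal frame operator. Casazza, Heinecke, Krahmer, and Kutyniok determined this number when all eigenvalues are at least $2$, and asked what happens for smaller eigenvalues. We extend their formula to all positive spectra if $N\ge 3n-9$, and to almost all positive spectra if $3N\ge 4n-4$. Both thresholds are sharp for the extended formula. For all $N\ge n$ we also determine exactly the number of entries needed by the worst spectrum. Finally, for every individual spectrum we determine the optimum up to a universal constant factor, and up to a factor $1+o(1)$ whenever it is superlinear in $N$. All frames are constructed by plane rotations.
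\end{abstract}

\section{Introduction}

The cost of storing a finite frame, and of computing frame coefficients, is governed by the number of non-zero entries of its vectors. Its behavior under noise is governed by the frame operator. It is therefore natural to ask how sparse a unit norm frame with a given frame operator can be. For positive $\lambda=(\lambda_1,\ldots,\lambda_n)$ with integer sum $N\ge n$, we write $s(\lambda)$ for the least number of non-zero entries of $N$ unit vectors in $\RR^n$ with frame operator $\diag(\lambda)$.

If all $\lambda_j\ge2$, such frames are produced by Spectral Tetris \cite{CFMWZ,CCHKP}. The main theorem of Casazza, Heinecke, Krahmer, and Kutyniok \cite{CHKK} shows that this algorithm is optimal for a suitable ordering of the eigenvalues, and that
\begin{equation}\label{eq:old}
s(\lambda)=N+2(n-\mu(\lambda))\qquad\text{if }\lambda_1,\ldots,\lambda_n\ge2 .
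\end{equation}
Here $\mu(\lambda)$ is the largest number of parts in a partition of the eigenvalues into parts with integer sums. The case of eigenvalues below $2$ is the first open problem listed in \cite{CHKK}.

Several later constructions allow such eigenvalues. In \cite{CFHWZ}, blocks of Fourier matrices yield complex frames with any admissible spectrum, but these are in general not optimally sparse. The cases in which Spectral Tetris with $2\times2$ blocks can be run are characterized in \cite{CHKWZ}. All frames with given spectrum and norms are parametrized in \cite{CFMPS}, without control of the sparsity. See \cite{CW} for a survey of Spectral Tetris. Independently of frame theory, Cheon and Shader \cite{CS1,CS2} studied sparse matrices with orthogonal rows, with no constraint on the row and column norms. We are not aware of an earlier optimality theorem for general spectra.

\subsection{Main Contribution}

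Our first result is an exact formula. Let
\begin{equation}\label{eq:B}
B(\lambda)=\min\ \sum_{I}\max\{N_I+2n_I-2,\ 4n_I-4\},\qquad n_I=|I|,\quad N_I=\sum_{j\in I}\lambda_j,
\end{equation}
where the minimum is over all partitions of $\{1,\ldots,n\}$ into parts $I$ for which $N_I$ is an integer and $N_I\ge n_I$. Theorem \ref{thm:exact} shows that $s(\lambda)=B(\lambda)$
\begin{itemize}
\item for every spectrum, if $N\ge3n-9$;
\item for every spectrum with $\mu(\lambda)=1$, hence for almost every spectrum, if $3N\ge4n-4$;
\item for every spectrum contained in $[4/3,\infty)$.
\end{itemize}
The last case contains \eqref{eq:old}. In the first two cases the eigenvalues may be arbitrarily small, and the conditions on $N$ cannot be weakened.

The other two results hold for all $N\ge n$. Theorem \ref{thm:worst} gives the exact maximum of $s(\lambda)$ for fixed $n$ and $N$, which is $N\log_2\frac{N}{N-n+1}+O(N)$. Theorem \ref{thm:all} treats each spectrum individually. It shows that a quantity $D(\lambda)$, read off from partial sums of the ordered numbers $|\lambda_j-1|$ on either side of $1$, satisfies
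\[
D(\lambda)\le s(\lambda)\le D(\lambda)+4N\log_2\Big(4+\frac{D(\lambda)}N\Big)+62N .
\]

The lower bound $s\ge B$ comes directly from \cite{CS1}. Our other lower bounds rest on a Kraft-type inequality in the spirit of \cite{CS2,Han}. The main new ingredients are the constructions which meet these bounds.

\subsection{Impact on Applications}

As explained in \cite{CHKK}, non-tight frames arise when the frame operator is matched to a noise covariance or to the significance of a family of features. Such spectra often decay. Forcing their smallest value up to $2$ can then require a very large $N$. Our results show that redundancy $4/3$ suffices to realize any spectral profile with at most three entries per vector on average. They also quantify the cost of lower redundancy. For power law spectra $\lambda_j\propto j^{-\alpha}$ and redundancy near one, this cost changes abruptly at $\alpha=1$ (Corollary \ref{cor:power}).

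\subsection{Outline}

Section \ref{sec:constr} contains the basic construction, and Section \ref{sec:sparsity} fixes the notion of optimality. The lower bounds and the exact results are proved in Section \ref{sec:exact}. Section \ref{sec:all} adapts the construction to an individual spectrum, and Section \ref{sec:concl} lists what remains open.

\section{Frame Construction}\label{sec:constr}

\subsection{Frames and Balanced Lists}

The \emph{synthesis matrix} of $(\varphi_i)_{i=1}^N\subset\RR^n$ is $\Phi=[\varphi_1|\cdots|\varphi_N]$, and its \emph{frame operator} is $\Phi\Phi^T=\sum_i\varphi_i\varphi_i^T$. A \emph{spectrum} is a vector $\lambda\in(0,\infty)^n$ with integer sum $N\ge n$, and we put $d=N-n$. A vector is \emph{$h$-sparse} if it has at most $h$ non-zero entries. When counting, ``entries'' always means non-zero entries.

The \emph{deviation} of a vector $x$ is $\delta(x)=\|x\|^2-1$. We call $x$ \emph{long} if $\delta(x)>0$ and \emph{short} if $\delta(x)<0$. For a finite list $G$ of vectors, $\delta(G)$ is the sum of their deviations, and $G$ is \emph{balanced} if $\delta(G)=0$. To \emph{resolve} a balanced list means to replace it by equally many unit vectors with the same frame operator. The \emph{cost} is the total number of entries of these unit vectors. Our task is to resolve the \emph{initial list}, which consists of $\sqrt{\lambda_1}e_1,\ldots,\sqrt{\lambda_n}e_n$ and $d$ zero vectors.

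We use one operation, familiar from algorithms for the Schur--Horn theorem \cite{BM,DHST}.

\begin{lemma}\label{lem:rot}
Let $t$ lie in the closed interval between $\delta(x)$ and $\delta(y)$. Then $x,y$ can be replaced, without changing the frame operator, by two vectors in their span with deviations $t$ and $\delta(x)+\delta(y)-t$.
\end{lemma}

\begin{proof}
Take $x\cos\theta+y\sin\theta$ and $-x\sin\theta+y\cos\theta$, and apply the intermediate value theorem on $[0,\pi/2]$.
\end{proof}

We call this a \emph{rotation}. If $y=0$, we speak of \emph{splitting} $x$.

\subsection{Splitting and Halving}

The construction has two steps. The first uses the zero vectors to break a list into balanced lists of nearly equal size. These sizes are those of the Fourier blocks used for tight frames in \cite{CFHWZ}, and the argument resembles Walker's alias method \cite{Wal}.

\begin{lemma}\label{lem:split}
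Let a balanced list of $m$ vectors contain at least $z$ zero vectors, where $0\le z<m$, and let $b=\lfloor m/(z+1)\rfloor$. Then $z$ splittings turn it into $z+1$ balanced lists, each of size $b$ or $b+1$.
\end{lemma}

\begin{proof}
We fix $b\ge1$ and use induction on $z$ under the hypothesis $b(z+1)\le m\le(b+1)(z+1)$. The case $z=0$ is trivial. For $z\ge1$, set $z$ zero vectors aside, and let $a_1\le\cdots\le a_{m-z}$ be the squared norms of the others. Their sum is $m$, and $m-z\ge b$. The $b$ largest have sum at least $b$. The $b-1$ smallest have sum at most $(b-1)m/(m-z)\le b$, since $bz\le m$. Hence the least $i$ with $a_i+\cdots+a_{i+b-1}\ge b$ also satisfies $a_i+\cdots+a_{i+b-2}\le b$.

Split the vector with index $i+b-1$ so that one piece forms a balanced list with the vectors $i,\ldots,i+b-2$. The remaining $m-b$ vectors are balanced and satisfy the hypothesis for $z-1$.
\end{proof}

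The second step resolves each list by repeated halving. Its cost is described by
\begin{equation}\label{eq:H}
H(x)=\max_{k=0,1,2,\ldots}\big((k+2)x-2^{k+1}\big),\qquad x\ge1 .
\end{equation}
The $k$-th term is maximal exactly on $[2^k,2^{k+1}]$, so $H$ interpolates $x\log_2x$ linearly between powers of two. In particular $H(1)=0$, $H(x)\le x\log_2x+x$, and
\begin{equation}\label{eq:Hrec}
H(m)=m+H(\lfloor m/2\rfloor)+H(\lceil m/2\rceil)\qquad\text{for integers }m\ge2 .
\end{equation}

\begin{lemma}\label{lem:halve}
A balanced list consisting of one $h$-sparse vector $x$ and $m-1$ further $1$-sparse vectors can be resolved at cost at most $hm+H(m)$.
\end{lemma}

\begin{proof}
We use induction on $m$. If all deviations vanish, in particular if $m=1$, the list itself will do. Otherwise put $c=\delta(x)$. We claim that the other vectors can be divided into one vector $y$ and two lists $G_1,G_2$, whose sizes differ by at most one, such that
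\begin{equation}\label{eq:half}
|\delta(G_1)-\delta(G_2)|\le|c-\delta(y)| .
\end{equation}

Write down the deviations of these $m-1$ vectors, adding an auxiliary $0$ if $m$ is odd. This gives an odd number of terms. We first select one term $a$ and pair the others so that each pair differs by at most $|c-a|$.

Try a term $a$ farthest from $c$. By symmetry let $a=c+R$ with $R>0$. Sort the other terms and pair them consecutively. This works unless some pair $u<v$ has $v-u>R$. In that case $u<c<v$. The number of terms $\le u$ is odd, and the number of terms $\ge v$, counting $c+R$, is even. Now select the smallest term as $a$ instead, and pair the remaining terms within these two groups. The groups lie in $[a,c]$ and in $[v,c+R]$, and $c+R-v<c-u\le c-a$. So this choice works.

In both cases $a$ is the largest or the smallest among all terms and $c$. Since the deviations sum to zero and do not all vanish, $a\ne0$. Thus $a=\delta(y)$ for a vector $y$ of the list. Distribute the pairs one at a time, always giving the larger member to the side whose current sum is smaller. The difference of the two sums never exceeds $|c-a|$. Discarding the auxiliary term gives \eqref{eq:half}.

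The numbers $-\delta(G_1)$ and $-\delta(G_2)$ have sum $c+\delta(y)$, so by \eqref{eq:half} they lie between $c$ and $\delta(y)$. Rotate $x,y$ into two $(h+1)$-sparse vectors with these deviations. They complete $G_1$ and $G_2$ to balanced lists of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, in some order. By induction and \eqref{eq:Hrec}, the total cost is at most $(h+1)m+H(m)-m$.
\end{proof}

Combining the two steps gives a bound which depends only on $n$ and $N$. Define
\[
W(n,N)=N+(d+1)H\Big(\frac N{d+1}\Big),\qquad f(n,N)=\max\{N+2n-2,\ 4n-4\}.
\]

\begin{proposition}\label{prop:upper}
For every spectrum, the initial list can be resolved at cost at most $W(n,N)$. Moreover, $W(n,N)=f(n,N)$ if $3N\ge4n-4$, and $W(n,N)>f(n,N)$ otherwise.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:split} with $z=d$, and then Lemma \ref{lem:halve} with $h=1$. If the lists have sizes $m_i$, the cost is at most $\sum_i(m_i+H(m_i))$. This equals $W(n,N)$, because $H$ is affine on $[b,b+1]$. The terms $k=0$ and $k=1$ in \eqref{eq:H} give the values $N+2n-2$ and $4n-4$. One of them is maximal exactly when $N\le4(d+1)$, that is, when $3N\ge4n-4$.
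\end{proof}

\begin{example}
Let $\lambda=(\frac14,\frac54,\frac54,\frac94)$, so that $N=5$ and $d=1$. Splitting $\lambda_3=\frac34+\frac12$ yields two lists with squared norms $(\frac54,\frac34)$ and $(\frac14,\frac12,\frac94)$. Halving then gives
\[
\Phi=\frac18\begin{bmatrix}
0&0&\sqrt{10}&-\sqrt3&-\sqrt3\\
\sqrt{40}&\sqrt{40}&0&0&0\\
\sqrt{24}&-\sqrt{24}&0&4&-4\\
0&0&\sqrt{54}&\sqrt{45}&\sqrt{45}
\end{bmatrix}.
\]
Theorem \ref{thm:exact} will show that these $12$ entries are optimal.
\end{example}

\section{Sparsity and Optimality}\label{sec:sparsity}

\subsection{Notion of Optimality}

\begin{definition}
For a spectrum $\lambda$, let $\cF(\lambda)$ be the class of unit norm frames for $\RR^n$ with frame operator $\diag(\lambda)$. The \emph{sparsity} of a frame is the number of entries of its synthesis matrix. Its minimum over $\cF(\lambda)$ is $s(\lambda)$, and a frame attaining it is \emph{optimally sparse}.
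\end{definition}

\begin{remark}
Sparsity is thus measured in an eigenbasis of the frame operator. The class in \cite{CHKK} is defined through the eigenvalues alone. However, the proof of the lower bound there uses that the rows of the synthesis matrix are orthogonal, and this assumption is needed. For instance, three copies of $e_1$, two copies of $e_2$, and $(\frac12,\frac{\sqrt3}2)$ form a frame with eigenvalues $\frac72,\frac52$ and $7$ entries, whereas \eqref{eq:old} gives $8$. So $\cF(\lambda)$ is the class for which \eqref{eq:old} is established.
\end{remark}

\subsection{A Measure of Spectral Imbalance}

At low redundancy, many entries are needed when a few large deviations must be offset by many small ones of the opposite sign. We now quantify this.

Let $p_1\ge p_2\ge\cdots$ be the deviations of the long vectors in the initial list. Let $q_1\ge q_2\ge\cdots$ be the absolute deviations of the short ones, so that $q_1=\cdots=q_d=1$. Extend both sequences by zeros, and let $P(t)$ and $Q(t)$ be the sums of their first $t$ terms. The two sequences have the same total.

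\begin{definition}
For an integer $r\ge1$, let $\nu(r)$ be the least integer $t\ge0$ with $P(t)\ge Q(r)$ and $Q(t)\ge P(r)$. The \emph{imbalance} of $\lambda$ is
\[
D(\lambda)=\sum_{k\ge1}D_k,\qquad D_k=\max_{r>d}\,\big(\nu(r)-2^kr\big)_+ .
\]
\end{definition}

Since $\nu(r)\le N$, only pairs with $2^kr<N$ matter. Thus $D(\lambda)$ is easy to compute.

\section{Exact Optimality Results}\label{sec:exact}

\subsection{Structural Properties of Synthesis Matrices}

Two rows of a matrix are \emph{adjacent} if their supports intersect. The matrix is \emph{connected} if the resulting graph on the rows is connected. The following bound is due to Cheon and Shader \cite{CS1}, and for square matrices to Beasley, Brualdi, and Shader \cite{BBS}. We include a short proof.

\begin{proposition}\label{prop:CS}
A connected real $n\times N$ matrix $A$ with orthogonal rows, and without zero rows or columns, has at least $f(n,N)$ entries.
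\end{proposition}

\begin{proof}
Order the rows so that each one after the first is adjacent to an earlier one. Adjacent orthogonal rows share at least two columns. Hence, besides the first entry of each column, there are at least $2(n-1)$ further entries. This gives the bound $N+2n-2$, as in \cite{CHKK}.

Let $e(A)$ count the entries in those columns which have at least two entries. We show $e(A)\ge4n-4$ by induction, the case $n=1$ being trivial. Let $n\ge2$, and delete all columns with fewer than two entries. This preserves orthogonality, connectedness, and $e(A)$. We may assume that some row has $m\in\{2,3\}$ entries, since otherwise $e(A)\ge4n$.

Let $z_1,\ldots,z_t$ be the restrictions of the adjacent rows to the support of this row. Each has at least two entries, and all lie in the $(m-1)$-dimensional space orthogonal to the row. Choose an orthonormal basis of this space whose first vector is parallel to $z_1$. Delete the row, and replace each $z_i$ by its coordinates in this basis. The new matrix $A'$ has $n-1$ non-zero orthogonal rows.

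If $m=2$, then $A'$ is connected, and $e$ drops by $4$ for $t=1$ and by $2+t$ for $t\ge2$. If $m=3$ and $A'$ is connected, then $e$ drops by at least $(3+2t)-(2t-1)=4$. In both cases the induction hypothesis applies.

In the remaining case $m=3$, every $z_i$ is parallel to one of the two basis vectors, both directions occur, and $A'$ has two components. Two basis vectors with two entries each would be parallel or would overlap in exactly one place. So one of them has three entries. Therefore $e$ drops by $3$ for the deleted row, by at least $3$ for one direction, and by at least $2$ for the other. Hence $e(A)\ge e(A')+8\ge(4(n-1)-8)+8$.
\end{proof}

The second property is a Kraft-type inequality. Its proof uses the random sign argument known from Hansel's lemma \cite{Han}. The case of corank one yields the bound of \cite{CS2} for orthogonal matrices with a full row.

\begin{proposition}\label{prop:kraft}
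Let $A$ be a real $m\times N$ matrix with orthonormal rows, whose $j$-th column $a_j$ has $c_j$ entries. If $\|a_j\|<1$ for all $j\in X$, then $\sum_{j\in X}2^{-c_j}\le N-m$.
\end{proposition}

\begin{proof}
The columns $\psi_j$ of the projection $I-A^TA$ span a space of dimension $N-m$. They satisfy $\langle\psi_i,\psi_j\rangle=-\langle a_i,a_j\rangle$ for $i\neq j$, and $\psi_j\ne0$ for $j\in X$. After changing the signs of some pairs $(a_j,\psi_j)$, there is a vector $w$ with $\langle w,\psi_j\rangle>0$ for all $j\in X$.

Choose $\varepsilon\in\{\pm1\}^m$ uniformly at random. Let $Y$ be the set of $j\in X$ for which all entries of $a_j$ agree in sign with $\varepsilon$. The vectors $\psi_j$, $j\in Y$, have pairwise non-positive inner products. Suppose that $z=\sum_{Y_1}\alpha_j\psi_j=\sum_{Y_2}\alpha_j\psi_j$ with disjoint $Y_1,Y_2\subseteq Y$ and all $\alpha_j>0$. Then $\|z\|^2\le0$, and pairing with $w$ shows that $Y_1$ and $Y_2$ are empty. So these vectors are linearly independent, and $|Y|\le N-m$. The expectation of $|Y|$ is $\sum_{j\in X}2^{-c_j}$.
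\end{proof}

\subsection{Limits on the Achievable Sparsity}

We call the partitions occurring in \eqref{eq:B} \emph{admissible}, and $\sum_If(n_I,N_I)$ their \emph{value}. With $y_I=2n_I-N_I$, a partition with $c$ parts has the value
\begin{equation}\label{eq:value}
N+2(n-c)+\sum_I(y_I-2)_+ .
\end{equation}

\begin{theorem}\label{thm:lower}
Every spectrum satisfies $s(\lambda)\ge B(\lambda)$ and $s(\lambda)\ge D(\lambda)$. If one eigenvalue is greater than $1$ and all others are less than $1$, then also $s(\lambda)\ge W(n,N)$.
\end{theorem}

\begin{proof}
Let $\Phi$ be the synthesis matrix of a frame in $\cF(\lambda)$. The connected components $I$ of its rows decompose $\Phi$ into blocks. Comparing row and column norms shows that the block of $I$ has $N_I$ columns, and $N_I\ge n_I$ since its rows are independent. So the components form an admissible partition, and Proposition \ref{prop:CS} gives $s\ge B$.

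For the other bounds, let $c_j$ be the number of entries in column $j$ of $\Phi$. Normalize the rows of $\Phi$ and complete them to an orthogonal $N\times N$ matrix $U$. Put $\xi_l=\lambda_l-1$ for $l\le n$ and $\xi_l=-1$ for $l>n$. The unit norm condition reads
\begin{equation}\label{eq:zero}
\sum_l\xi_lU_{lj}^2=0\qquad\text{for all }j .
\end{equation}

Fix $r>d$. Let $R$ be the set of rows of $U$ belonging to the non-zero numbers among $p_1,\ldots,p_r$, and let $X$ be the union of their supports. The numbers $\omega_l=\sum_{j\in X}U_{lj}^2$ lie in $[0,1]$, have sum $|X|$, and equal $1$ on $R$. By \eqref{eq:zero},
\[
0=\sum_l\xi_l\omega_l\ge P(r)-Q(|X|).
\]
Starting from $q_1,\ldots,q_r$ instead gives $P(|X|)\ge Q(r)$. So $|X|\ge\nu(r)$ for one of the two choices of $R$.

For this choice, apply Proposition \ref{prop:kraft} to those of the first $n$ rows of $U$ which are not in $R$. It gives $\sum_{j\in X}2^{-c_j}\le r+d\le2r$. Hence at most $2^kr$ columns in $X$ have $c_j\le k-1$. Maximizing over $r$, we find at least $D_k$ columns with $c_j\ge k$. Summing over $k$ gives $s\ge D$.

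Finally, let $\lambda_1>1$ and $\lambda_2,\ldots,\lambda_n<1$. Then \eqref{eq:zero} forces $U_{1j}\ne0$ for all $j$. Proposition \ref{prop:kraft}, applied to the rows $2,\ldots,n$, gives $\sum_j2^{1-c_j}\le d+1$. As $2^t\ge1+t$ for all integers $t$, we have $c_j\ge k+3-2^{k+2-c_j}$. Thus $\sum_jc_j\ge(k+3)N-2^{k+1}(d+1)$ for all $k\ge0$. The maximum of the right-hand side is $W(n,N)$.
\end{proof}

\subsection{Main Results}

Proposition \ref{prop:upper} and Theorem \ref{thm:lower} settle the worst case at once.

\begin{theorem}\label{thm:worst}
For all $N\ge n\ge1$, the maximum of $s(\lambda)$ over all spectra of length $n$ and sum $N$ is $W(n,N)$. It is attained by every spectrum with one eigenvalue greater than $1$ and all others less than $1$.
\end{theorem}

We now turn to the extension of \eqref{eq:old}.

\begin{theorem}\label{thm:exact}
Let $\lambda\in(0,\infty)^n$ have integer sum $N\ge n$. Then $s(\lambda)=B(\lambda)$ in each of the following cases:
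\begin{itemize}
\item[(a)] $N\ge3n-9$;
\item[(b)] $\mu(\lambda)=1$ and $3N\ge4n-4$, in which case $s(\lambda)=\max\{N+2n-2,\,4n-4\}$;
\item[(c)] $\lambda_j\ge4/3$ for all $j$.
\end{itemize}
Conversely, if $n\le N<3n-9$, some spectrum of length $n$ and sum $N$ has $s(\lambda)>B(\lambda)$. If $3n\le3N<4n-4$, this holds on a non-empty relatively open set of such spectra.
\end{theorem}

\begin{proof}
Choose an admissible partition of value $B(\lambda)$ with as few parts as possible. It suffices to show that $3N_I\ge4n_I-4$ for every part. Indeed, Proposition \ref{prop:upper}, applied to each part, then gives a frame with at most $B(\lambda)$ entries. In cases (b) and (c) this inequality is immediate.

In case (a), suppose that it fails for a part $I$, and put $d_I=N_I-n_I\ge0$. Then $n_I\ge3d_I+5$, so
\[
y_I=n_I-d_I\ge5\qquad\text{and}\qquad 3n_I-N_I=2n_I-d_I\ge10 .
\]
If another part $I'$ had $y_{I'}\le-2$, merging it with $I$ would change \eqref{eq:value} by
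\[
2-(y_I-2)+(y_I+y_{I'}-2)_+\le0,
\]
contrary to the choice of the partition. Thus every other part has $N_{I'}\le2n_{I'}+1\le3n_{I'}$. Summing over all parts gives $N\le3n-10$, a contradiction.

For the converse, let first $3N<4n-4$. The spectra with $\lambda_1>1>\lambda_2,\ldots,\lambda_n$ form a non-empty relatively open set. On it, $s(\lambda)=W(n,N)>f(n,N)\ge B(\lambda)$.

Now let $n\le N\le3n-10$, so that $n\ge5$. Take five eigenvalues with sum $5$ such that four are less than $1$ and no proper non-empty subfamily has an integer sum. Append $n-5$ eigenvalues from $\{1,2,3\}$ with sum $N-5$. Every admissible partition keeps the first five together, and the finest one has value $N+11$. In a partition with $t\ge1$ fewer parts, the part containing these five has $y_I\ge5-t$. Its value is therefore at least $N+8+2t+(3-t)\ge N+12$.

So a frame with at most $N+11$ entries would have to decompose according to the finest partition. But then its first block has at least $W(5,5)=17$ entries, and the frame has at least $N+12$. Hence $s(\lambda)>B(\lambda)$.
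\end{proof}

If all $\lambda_j\ge2$, then every $y_I\le0$, and \eqref{eq:value} reduces Theorem \ref{thm:exact} to \eqref{eq:old}. We can also say exactly for which spectra the formula in \eqref{eq:old} remains true.

\begin{corollary}
A spectrum satisfies $s(\lambda)=N+2(n-\mu(\lambda))$ if and only if it has a partition into $\mu(\lambda)$ parts with integer sums $N_I\ge2n_I-2$.
\end{corollary}

\begin{proof}
Necessity follows from $s\ge B$ and \eqref{eq:value}. Conversely, such a partition is admissible, and Proposition \ref{prop:upper} resolves each part at cost at most $N_I+2n_I-2$.
\end{proof}

\section{Nearly Optimal Frames for Every Spectrum}\label{sec:all}

We now construct frames whose sparsity is close to $D(\lambda)$. One round of disjoint rotations will divide the initial list into balanced lists, which are large only to the extent that the imbalance forces them to be. Each list is then resolved separately.

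\subsection{Resolving Lists of $2$-Sparse Vectors}

\begin{lemma}\label{lem:two}
Let a balanced list consist of $m$ vectors, all $2$-sparse, with $M$ entries in total. If it contains at least $z$ zero vectors, where $0\le z<m$, it can be resolved at cost at most $M\log_2\frac m{z+1}+20m$.
\end{lemma}

\begin{proof}
Call a balanced list a \emph{star} if, apart from one vector, its \emph{center}, it contains no long vector or no short vector. We first decompose the given list into stars.

Declare one vector $x$ \emph{current} and all others \emph{fresh}. The current and the fresh vectors will always form a balanced list. As long as there are both long and short fresh vectors, take out two with the extreme fresh deviations $p>0$ and $-q<0$. If $\delta(x)>q$, join short fresh vectors to $x$ one at a time, until their total deviation $\sigma$, including $\delta(x)$, is at most $q$. Balance guarantees that this happens, and then $\sigma>0$. Proceed symmetrically if $\delta(x)<-p$, and otherwise put $\sigma=\delta(x)$.

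In all cases $\sigma\in[-p,q]$. So the two extreme vectors can be rotated to the deviations $-\sigma$ and $p-q+\sigma$. The first new vector completes a star with center $x$, and the second becomes current. When the process stops, the remaining vectors form a star. In each star, the center and at most one further vector are $4$-sparse, and all others are unchanged vectors of the given list.

Consider a star with $w\ge2$ vectors, in which these other vectors have $M'\le2w$ entries. Take the binary tree with $w$ leaves obtained by repeated halving, and assign the non-central vectors bijectively to its $w-1$ inner vertices. Let $y$ be assigned to the root and $G_1,G_2$ to the two subtrees. The numbers $-\delta(G_i)$ lie between $0$ and the deviation of the center, and $\delta(y)$ is zero or of the opposite sign. So the center and $y$ can be rotated into centers of two stars containing $G_1$ and $G_2$. Iterating resolves the star, for \emph{any} assignment. The vector at a leaf is a combination of the center and the vectors assigned above that leaf.

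By \eqref{eq:Hrec}, an inner vertex has on average $H(w)/(w-1)\le\log_2w+3$ leaves below it. Averaging over all assignments, one of them costs at most
\[
8w+M'(\log_2w+3)\le M'\log_2m+14w .
\]
The last bound also holds for $w=1$. Hence the whole list can be resolved at cost at most $M\log_2m+14m$.

To use the zero vectors, apply Lemma \ref{lem:split} first. This adds at most $2z$ entries and produces lists of size at most $2m/(z+1)$. The total cost is at most $(M+2z)\log_2\frac{2m}{z+1}+14m$. The claim follows from $M\le2m$ and $2z\log_2\frac{2m}{z+1}\le4m$.
\end{proof}

\subsection{Grouping along a Tree}

Fix an integer $K\ge4$, and let $\ell_0=\lfloor\log_2(d+1)\rfloor$. Set aside the unit vectors of the initial list. The vectors belonging to $p_i>0$ and to $q_i>0$ receive the \emph{index} $i$.

A \emph{node} $u$ of \emph{level} $\ell\ge\ell_0$ is a residue class modulo $2^\ell$. Its children are the two classes modulo $2^{\ell+1}$ which it contains. The node \emph{owns} the $K$ indices of its class in $[K2^\ell,K2^{\ell+1})$, together with their vectors. If $i(u)$ is the least of these indices, then
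\begin{equation}\label{eq:iu}
K2^\ell\le i(u)<(K+1)2^\ell,
\end{equation}
and the subtree of $u$ owns exactly the indices $i(u)+t2^\ell$, $t\ge0$.

Each node produces an \emph{output} list $O_u$, children before parents. Put $p=p_{i(u)}$ and $q=q_{i(u)}$. If $pq=0$, then $u$ is \emph{idle}, as are its descendants, and $O_u$ consists of all vectors owned by its subtree. Each of the finitely many other nodes proceeds as follows.

\begin{enumerate}
\item Form a \emph{pool} from the outputs of the two children and the vectors owned by $u$, except for the two vectors with index $i(u)$.
\item If the total deviation of the pool exceeds $q$, remove long vectors one at a time until it is at most $q$. Remove them in order of decreasing deviation, breaking ties by increasing index. If the total is less than $-p$, remove short vectors in the symmetric way. Let $\sigma$ be the total deviation of what remains.
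\item Rotate the two vectors with index $i(u)$ to the deviations $-\sigma$ and $p-q+\sigma$. The first new vector and the remaining pool form a balanced list $G_u$. The second is the \emph{carry} of $u$ and keeps the index $i(u)$.
\item Output the carry and the removed vectors.
\end{enumerate}

Inductively, a vector with index $i$ has its deviation in $[-q_i,p_i]$. So all deviations in the pool lie in $[-q,p]$. Hence $\sigma\in[-p,q]$, and Step 3 is possible. If long vectors were removed, then $\sigma>q-p$, so the carry is long too. By symmetry, every output has at most one vector, or only long vectors, or only short vectors. Also, $\delta(O_u)$ equals the total deviation of the vectors owned by the subtree of $u$.

Finally, let $G_0$ consist of the outputs of level $\ell_0$ and the vectors with index less than $K2^{\ell_0}$. This list is balanced. It contains the $d$ zero vectors, because $d<K2^{\ell_0}$. All vectors in $G_0$ and in the lists $G_u$ are $2$-sparse.

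The key estimate says that a node passes on little more than its share of what the spectrum requires. Put
\[
r_\ell=(K-1)2^{\ell+1},\qquad \nu_\ell=\max\{\nu(r_\ell),\,K2^{\ell+1}\},\qquad\gamma=1+20/K .
\]

\begin{lemma}\label{lem:count}
The output of a node $v$ of level $\ell$ has at most $\gamma2^{-\ell}\nu_\ell$ entries.
\end{lemma}

\begin{proof}
The claim is clear if $|O_v|\le1$. By symmetry we may therefore assume that all vectors in $O_v$ are long. Let $J=\lceil\nu_\ell K/(K-1)\rceil$, and define $h>\ell$ by $K2^h\le J<K2^{h+1}$. Then
\[
J-2^h\ge\nu_\ell\qquad\text{and}\qquad J\le(1+2/K)\nu_\ell .
\]
Call a long vector \emph{large} if its deviation exceeds $p_J$, or if its deviation equals $p_J$ and its index is less than $J$. Large vectors precede all other long vectors in the order of Step 2. Long vectors of the initial list with index less than $J$ are large, and no vector with index at least $J$ is large.

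Let $u$ be a node of level $k\in[\ell,h+1]$ in the subtree of $v$. Let $Q_u$ be the sum of the $q_i$ over the indices owned by the subtree of $u$. Let $P_u$ be the sum of the $p_i$ over those of these indices which are at least $J$. Put $\theta=\sum_{i>r_\ell}q_i$. By the definition of $\nu$, we have $\sum_{i>\nu_\ell}p_i\le\theta$. A non-increasing sequence $a_i\ge0$ satisfies
\[
\frac1m\sum_{i\ge j}a_i\le\sum_{t\ge0}a_{j+tm}\le\frac1m\sum_{i>j-m}a_i\qquad(j\ge m).
\]
Together with \eqref{eq:iu}, this gives
\begin{equation}\label{eq:three}
P_u\le2^{-k}\theta\quad(k\le h),\qquad Q_u\le2^{-k}\theta\quad(k>\ell),\qquad Q_v\ge2^{-\ell}\theta .
\end{equation}

Let $b_k=2^{h-k+2}-2$, so that $b_{h+1}=0$ and $b_k=2b_{k+1}+2$. Let $\tau(u)$ be the minimum of $\delta(O_u\setminus E)$ over all $E\subseteq O_u$ containing at most $b_k$ vectors which are not large. If $u$ is idle or has level $h+1$, then $\tau(u)\le P_u-Q_u$. We prove by downward induction that
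\begin{equation}\label{eq:tau}
\tau(u)\le\max\{0,\ 2^{-k}\theta-Q_u\}\qquad(\ell\le k\le h).
\end{equation}

For idle nodes this follows from \eqref{eq:three}. So let $u$ be non-idle with children $u_1,u_2$, and put $q=q_{i(u)}$. Let $\Pi$ be its pool after Step 1. Let $\rho$ be the minimum of $\delta(\Pi\setminus E)$ over all $E\subseteq\Pi$ containing at most $2b_{k+1}$ vectors which are not large. The minimum is attained at an initial segment $E$ of the long vectors in the order of Step 2. One competitor consists of optimal sets for the two children and the large pool vectors owned by $u$. Hence
\[
\rho-q\le\tau(u_1)+\tau(u_2)+(P_u-P_{u_1}-P_{u_2})-(Q_u-Q_{u_1}-Q_{u_2}).
\]
If $k=h$, the right-hand side is at most $P_u-Q_u$. If $k<h$, the first bracket vanishes, and $\tau(u_j)\le2^{-k-1}\theta-Q_{u_j}$ by induction and \eqref{eq:three}. In both cases
\[
\rho-q\le2^{-k}\theta-Q_u .
\]

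It remains to show $\tau(u)\le\max\{0,\rho-q\}$. If Step 2 removes no long vector, discarding the carry gives $\tau(u)\le0$. Otherwise let $x$ be the last vector removed, and $X$ the list of those removed before it. Then $\delta(\Pi\setminus X)>q$. Discarding $X\cap E$, the vector $x$, and the carry gives $\tau(u)\le\delta(X\setminus E)$. Both $X$ and $E$ are initial segments. If $X\subseteq E$, then $\tau(u)\le0$. If $E\subseteq X$, then
\[
\tau(u)\le\delta(X\setminus E)=\rho-\delta(\Pi\setminus X)<\rho-q .
\]
This proves \eqref{eq:tau}.

By \eqref{eq:three} and \eqref{eq:tau}, $\tau(v)\le0$. Since all vectors in $O_v$ are long, at most $b_\ell$ of them are not large. A large vector in $O_v$ is either a vector of the initial list or the carry of a node of level at most $h$. There are at most $2^{-\ell}J$ of the first kind and at most $b_\ell/2$ of the second. So the number of entries is at most
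\[
2^{-\ell}J+3b_\ell\le2^{-\ell}J\Big(1+\frac{12}K\Big)\le\Big(1+\frac2K\Big)\Big(1+\frac{12}K\Big)2^{-\ell}\nu_\ell\le\gamma2^{-\ell}\nu_\ell .\qedhere
\]
\end{proof}

\subsection{The Sparsity of an Arbitrary Spectrum}

\begin{theorem}\label{thm:all}
Let $\lambda\in(0,\infty)^n$ have integer sum $N\ge n$, and let $D=D(\lambda)$. Then
\[
\max\{N,D\}\le s(\lambda)\le D+4N\log_2\Big(4+\frac DN\Big)+62N .
\]
In particular, $s(\lambda)$ is within a universal constant factor of $N+D$. Along any sequence of spectra with $s(\lambda)/N\to\infty$, we have $s(\lambda)=(1+o(1))D$.
\end{theorem}

\begin{proof}
The bound $s\ge N$ is trivial, and $s\ge D$ is part of Theorem \ref{thm:lower}. For the upper bound we may assume that not all eigenvalues equal $1$. We carry out the grouping above.

If $u$ has level $\ell-1$, give $G_u$ the \emph{stage} $\ell$ and the \emph{width} $w=|G_u|$. Give $G_0$ the stage $\ell_0$ and the width $w=|G_0|/(d+1)$. Outputs contain no zero vectors, so Lemma \ref{lem:count} also bounds their sizes. Thus
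\[
|G_u|\le2\gamma2^{-\ell}\nu_\ell+2K,\qquad|G_0|\le\gamma\nu_{\ell_0}+2K2^{\ell_0}.
\]
Since $\gamma\le6$ and $d+1\ge2^{\ell_0}$, every list of stage $\ell$ has width
\begin{equation}\label{eq:width}
w\le16\cdot2^{-\ell}\nu_\ell .
\end{equation}
The lists of stage at most $\ell$ consist of the outputs of level $\ell$ and at most $2K2^\ell$ further vectors. Together they have at most $\gamma\nu_\ell+4K2^\ell$ entries.

For $k\ge1$, let $T_k$ be the total number of entries in the lists of width at least $32K^22^k$. If there are such lists, let $\ell$ be their largest stage. By \eqref{eq:width}, $\nu_\ell\ge K^22^{k+\ell+1}$. Hence $\nu_\ell=\nu(r_\ell)$, and both $2^kr_\ell$ and $4K2^\ell$ are at most $\nu_\ell/K$. As $r_\ell>d$, we obtain $D_k\ge(1-1/K)\nu_\ell$, and so
\[
T_k\le\Big(1+\frac{21}K\Big)\nu_\ell\le\frac{K+21}{K-1}D_k\le\Big(1+\frac{30}K\Big)D_k .
\]

Now resolve every list by Lemma \ref{lem:two}, with $z=d$ for $G_0$ and $z=0$ otherwise. The lists have at most $2N$ entries in total, and
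\[
\log_2w\le\log_2(64K^2)+\#\{k\ge1:w\ge32K^22^k\}.
\]
Including the unit vectors set aside, the cost is at most
\[
\sum_{k\ge1}T_k+2N\log_2(64K^2)+20N\le\Big(1+\frac{30}K\Big)D+4N\log_2K+32N .
\]
The choice $K=4+\lfloor D/N\rfloor$ gives the upper bound. The last two assertions follow from the two bounds.
\end{proof}

\subsection{Special Case: Power Law Spectra}

\begin{corollary}\label{cor:power}
Fix $\alpha>0$ and $0\le\beta<1$. Let $N=n+\lfloor n^\beta\rfloor$, and let $\lambda_j$ be proportional to $j^{-\alpha}$ with sum $N$. Then, as $n\to\infty$,
\[
s(\lambda)=\begin{cases}
\Theta(n),&\alpha<1,\\[2pt]
\big(\tfrac{1-\beta^2}2+o(1)\big)\,n\log_2n,&\alpha=1,\\[2pt]
(1-\beta+o(1))\,n\log_2n,&\alpha>1 .
\end{cases}
\]
\end{corollary}

\begin{proof}
For $\alpha<1$ we have $\lambda_j=(1-\alpha+o(1))(n/j)^\alpha$. So there are constants $c,C>0$ such that $P(t)$ and $Q(t)$ lie between $ct$ and $CN(t/N)^{1-\alpha}$ for all $t\le N$ and large $n$. Hence $\nu(r)=O(N(r/N)^{1-\alpha})$, which gives $D_k=O(N2^{-k(1-\alpha)/\alpha})$ and $D=O(N)$.

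For $\alpha\ge1$ we have $\sum_j\min\{\lambda_j,1\}=o(N)$. So only $o(N)$ of the $p_i$ are non-zero, and $Q(t)=t+o(N)$ uniformly in $t\le N$. It follows that $\nu(r)=\sum_{j\le r}\lambda_j+o(N)$ uniformly in $r\le n$. Only $d<r<2^{-k}N$ contribute to $D_k$, so $D_k=0$ for $k\ge\log_2(N/d)$.

For fixed $\varepsilon>0$ and $k\le(1-\beta-\varepsilon)\log_2N$, take $r=\lfloor2^{-k}N/\log N\rfloor$, and compare with the bound $D_k\le\nu(\lfloor2^{-k}N\rfloor)$. Uniformly in these $k$, we get $D_k=N(1-k/\log_2N)+o(N)$ if $\alpha=1$, and $D_k=N+o(N)$ if $\alpha>1$. Use $D_k\le N$ for the remaining $k$, sum, and let $\varepsilon\to0$. In all three cases Theorem \ref{thm:all} gives the claim.
\end{proof}

\section{Conclusions and Discussion}\label{sec:concl}

The hypothesis $\lambda_j\ge2$ in \cite{CHKK} can be replaced by conditions on the redundancy. The optimal sparsity is given by \eqref{eq:B} for all spectra if $N\ge3n-9$, and for almost all spectra if $3N\ge4n-4$. With no condition on the redundancy, we obtained the exact worst case and the order of magnitude for each spectrum, with the correct leading term in the superlinear range. The following questions are not answered here.

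\begin{itemize}
\item \emph{Exact values at low redundancy.} Theorem \ref{thm:all} leaves an additive error of at most $O(N\log\log N)$. Is there a comparably simple quantity which determines $s(\lambda)$ up to $O(N)$, or exactly, for every spectrum?
\item \emph{Complex frames.} Proposition \ref{prop:kraft} uses signs. We do not know whether the lower bounds in Theorems \ref{thm:worst} and \ref{thm:all} hold over $\mathbb{C}$.
\item \emph{Other bases.} As noted in Section \ref{sec:sparsity}, fewer entries may suffice if the frame operator need not be diagonal. What is the optimum in this larger class?
\end{itemize}

\end{document}
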